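# Exact Decomposition of Augmented Lagrangian Relaxations for Weakly Coupled Mixed Integer Programs with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** An augmented Lagrangian relaxation (ALR) can close the duality gap of a mixed integer program, but its penalty destroys separability. We show that, under weak coupling and random costs, the ALR can still be solved exactly by decomposition, with no exponential dependence on the dimension of the coupling. There are $N$ mixed integer convex blocks, each with $n$ binary variables whose costs are independent and have densities at most $\phi$. Continuous linking variables have a $\mu$-strongly convex cost per block and a Euclidean norm penalty with coefficient $\rho$. Linking constraints have a quadratic penalty with coefficient $\rho_0/N$, and each block contributes to them a set of diameter at most $D$. With $\kappa=n\phi(\rho^2/\mu+\rho_0D^2)$, our algorithm solves $N^{O(n(1+\kappa^2))}$ convex programs in expectation, for any number of linking variables and constraints. Under the randomized exponential time hypothesis, the exponent cannot be $o(\kappa)$.

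We then treat linking constraints that are balanced by a continuous block with curvature $O(1/N)$. For fixed $n$, $\phi$ and $D$, the expected size of the branch-and-price tree is bounded independently of $N$ and of the number of constraints. The duality gap and the exact penalty coefficient are $O(1/N)$ in expectation. For a linear continuous block with Gaussian costs and a reserve proportional to $N$, similar bounds hold with any prescribed probability below one, with constants that depend on that probability and on the reserve.

**Keywords** mixed integer programming; augmented Lagrangian; decomposition; probabilistic analysis

## 1 Introduction

We study the block-structured mixed integer program (MIP)

$$z^{\rm IP}:=\min\Big\{Nh(y)+\sum_{i=1}^N F_i(x_i)\ \Big|\ B_ix_i=y,\ x_i\in X_i\ \ \forall i,\quad \sum_{i=1}^N A_ix_i=b\Big\}\tag{1}$$

and its augmented Lagrangian relaxation (ALR)

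$$\min_{y,\ x_i\in X_i}\ Nh(y)+\sum_{i=1}^N\Big[F_i(x_i)+\lambda_i^\top(y-B_ix_i)+\rho\|y-B_ix_i\|_2\Big]+\lambda_0^\top r(x)+\frac{\rho_0}{2N}\|r(x)\|_2^2,\tag{2}$$

where $r(x):=b-\sum_iA_ix_i$ and $\rho,\rho_0\ge0$. The vector $y\in\mathbb R^d$ holds the *linking variables*, and the $m$ equations $r(x)=0$ are the *linking constraints*. Two-stage stochastic programs have $m=0$. Resource allocation problems such as unit commitment have $d=0$.

Feizollahi, Ahmed and Sun [15] proved that a norm penalty with a finite coefficient closes the duality gap of every solvable rational mixed integer linear program, for any choice of multiplier. Extensions to convex objectives are given in [6, 16]. The concluding section of [15] identifies the obstacle to using such results: the ALR does not separate into blocks, and it is unclear how to decompose it.

Later work restores separability at a price that grows exponentially with the coupling. Methods based on nonconvex cuts [1, 22, 25] compute approximate global solutions. For accuracy $\epsilon$, the iteration bound in [22] has order $(\rho/\epsilon)^d$, and the bounds in [25] are likewise exponential in the state dimension. The exact decomposable duals in [11] can have exponentially many multipliers; see also [24]. A second line of work exploits the number of blocks. The Shapley–Folkman lemma makes the relative duality gap small [3, 7, 23], but yields only approximate solutions. Finally, branch-and-bound solves random binary programs with a number of nodes that is polynomial for each fixed $m$ [8, 12]. Dual decomposition for random two-stage packing programs is analyzed in [13].

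In this paper the costs of the binary variables are random, and each block has a small influence on the others. We show that the dimension of the coupling can then be replaced by a parameter $\kappa$ that measures its strength. Our contributions are the following.

1. For strongly convex $h$, we give a deterministic algorithm that always solves (2) exactly. Its expected number of convex subproblems is polynomial in $N$, and independent of $d$ and $m$, when $\kappa$ and the number $n$ of binary variables per block are fixed (Theorem 1). Under the same conditions it solves two-stage MIPs with complete Lipschitz continuous recourse, for a continuous first stage of any dimension (Corollary 1).
2. Under the randomized exponential time hypothesis, we prove that the degree of the polynomial cannot be $o(\kappa)$ (Proposition 3).
3. Suppose $d=0$ and a continuous block with curvature $O(1/N)$ balances the linking constraints. We prove that ordinary branch-and-price generates at most $6e^{22\kappa}$ nodes in expectation, and that the expected duality gap and exact penalty coefficient are $O(1/N)$ (Theorem 2). For (2) with $d=0$, the tree therefore has polynomial expected size up to $\kappa=O(\log N)$. Under the same hypothesis as in item 2, no algorithm is polynomial beyond $\kappa=O(\log^2N)$ (Proposition 4).
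4. We show that this curvature arises by itself in a linear continuous block with Gaussian costs and a reserve proportional to $N$. With any prescribed probability below one, the tree size is then bounded independently of $N$ (Theorem 3).

Section 2 states the assumptions and proves an isolation lemma. Section 3 decomposes the ALR and proves the lower bounds. Section 4 treats problems with a continuous block, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean unless stated otherwise, and $t_+:=\max\{t,0\}$.

**Assumption 1** The blocks satisfy the following.

- a) $X_i$ is nonempty and compact, and its first $n\ge1$ coordinates are binary. For $a\in\{0,1\}^n$, the slice $X_i(a)$ on which these coordinates equal $a$ is convex. We put $Z_i:=\{a:X_i(a)\ne\emptyset\}$.
- b) $F_i(x)=f_i(x)+\xi_i^\top a$ for $x\in X_i(a)$, where $f_i$ is continuous and convex on each slice.
- c) The $nN$ entries of $\xi=(\xi_1,\dots,\xi_N)$ are independent and have densities at most $\phi$. All other data, including the multipliers and penalty coefficients in (2), do not depend on $\xi$.
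- d) Each set $A_iX_i$ has diameter at most $D$, where $D>0$.

**Remark 1** Assumption 1-c holds if arbitrary costs receive independent Gaussian perturbations of a fixed variance. The matrices need not be random, and a block may contain any number of continuous variables.

An *assignment* is a vector $\sigma\in Z:=Z_1\times\dots\times Z_N$. We write $\sigma[i\to a]$ for the assignment obtained by replacing $\sigma_i$ with $a$. Upper bounds on complexity count convex programs, each of which is assumed to be solved exactly.

### 2.1 Known Tools

We use three standard results.

*Pajor's lemma* [20]. A family $\mathcal F\subseteq\{0,1\}^n$ *shatters* a set $J$ of coordinates if its restrictions to $J$ include every vector of $\{0,1\}^J$. Every family shatters at least $|\mathcal F|$ sets, counting the empty set.

*Shapley–Folkman–Starr theorem* [21]. If $S_1,\dots,S_N\subset\mathbb R^m$ are compact and have diameter at most 1, then every point of $\sum_i\operatorname{conv}(S_i)$ is within distance $\sqrt m$ of $\sum_iS_i$.

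*Symmetrization and contraction* [18, Chaps. 4 and 6]. Let $\alpha_j$, $j\in I$, be vectors of norm at most 1, and let $J$ contain each $j\in I$ independently with probability $p$. With independent uniform signs $\varepsilon_j$,

$$\mathbb E\sup_{\|v\|\le1}\Big[p\sum_{j\in I}(\alpha_j^\top v)_+-\sum_{j\in J}(\alpha_j^\top v)_+\Big]\le2\,\mathbb E\Big\|\sum_{j\in J}\varepsilon_j\alpha_j\Big\|\le2\sqrt{p|I|}.\tag{3}$$

### 2.2 A Joint Isolation Lemma

The isolation lemma [5, 19] says that random costs separate the best solution from the second best. We need a version that counts nearly optimal alternatives in several blocks at once.

Let $H:Z\to\mathbb R$ be any function that does not depend on $\xi$, and put $V(\sigma):=H(\sigma)+\xi^\top\sigma$. Almost surely $V$ has a unique minimizer $\sigma^*$. Define

$$\Delta_i(a):=V(\sigma^*[i\to a])-V(\sigma^*),\qquad K_i(t):=|\{a\in Z_i:\Delta_i(a)\le t\}|.$$

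**Lemma 1** *For every set $S$ of blocks and all $t_i>0$,*

$$\mathbb E\prod_{i\in S}\big(K_i(t_i)-1\big)\le\prod_{i\in S}\ \sum_{k=1}^n\binom nk\frac{(8\phi t_i)^k}{k!}.\tag{4}$$

*Moreover, $\mathbb EK_i(t)\le e^{8n\phi t}$ and $\mathbb P(K_i(t)\ge2)\le8n\phi t$ for all $t>0$.*

*Proof* For each $i\in S$, fix a nonempty set $J_i$ of $k_i$ binary coordinates of block $i$, and let $J$ be their union. We first bound the probability that $\{a:\Delta_i(a)\le t_i\}$ shatters $J_i$ for every $i\in S$.

Condition on the costs outside $J$. Fix a pattern in $\{0,1\}^J$ that occurs in $Z$, and let $\hat\sigma$ be the lexicographically first minimizer of $V$ among the assignments with that pattern. It does not depend on $\xi_J$. For $\tau\in\{0,1\}^{J_i}$,

$$\min\{V(\hat\sigma[i\to a]):a\in Z_i,\ a_{J_i}=\tau\}-V(\hat\sigma)=C_i(\tau)+\xi_{J_i}^\top(\tau-\hat\sigma_{J_i}),\tag{5}$$

where $C_i(\tau)$ does not depend on $\xi_J$. If $\sigma^*=\hat\sigma$ and $J_i$ is shattered, then (5) lies in $[0,t_i]$ for every $\tau$.

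Suppose two values of $\xi_{J_i}$ have this property, and let $v$ be their difference. Then $|v^\top(\tau-\hat\sigma_{J_i})|\le t_i$ for every $\tau$. Taking for $\tau$ the indicators of the positive and of the negative entries of $v$, and subtracting, gives $\|v\|_1\le2t_i$. Thus $\xi_{J_i}$ is confined to an $\ell_1$ ball of volume $(4t_i)^{k_i}/k_i!$ that does not depend on $\xi_J$. By independence and a union bound over at most $2^{|J|}$ patterns, the probability is at most $\prod_{i\in S}(8\phi t_i)^{k_i}/k_i!$.

By Pajor's lemma, $K_i(t_i)-1$ is at most the number of nonempty shattered sets. Summing over the sets $J_i$ proves (4). For $S=\{i\}$ it gives $\mathbb EK_i(t)\le(1+8\phi t)^n$. Finally, if $K_i(t)\ge2$, then one of the $n$ singletons is shattered. ∎

## 3 Exact Decomposition of the ALR

We first write the ALR with a fixed assignment as a saddle point problem. We then locate the saddle point of the optimal assignment by repeatedly halving a search radius. In this section $N\ge2$, and we add the following assumption.

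**Assumption 2** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, with $\mu>0$.

Thus $h$ may include convex constraints on $y$. Define

$$\ell^2:=\rho^2/\mu+\rho_0D^2,\qquad\kappa:=n\phi\,\ell^2.\tag{6}$$

We take $\rho=0$ if $d=0$, and $\rho_0=0$ if $m=0$. We may assume $\ell>0$, since otherwise (2) is separable.

### 3.1 A Saddle Point Characterization

Up to a constant, the multiplier terms in (2) can be absorbed into $h$ and the $f_i$. After rescaling $y$, $B_i$ and $\rho$, we may also assume $\mu=1$. Fix points $x_i^0\in X_i$. For $w=(y,p)\in\mathbb R^d\times\mathbb R^m$ and $a\in Z_i$, put

$$L_0(w):=Nh(y)+\sqrt{\rho_0}\,p^\top r(x^0)-\tfrac N2\|p\|^2,$$

$$q_i(w,a):=\min_{x\in X_i(a)}\big\{f_i(x)+\rho\|y-B_ix\|-\sqrt{\rho_0}\,p^\top A_i(x-x_i^0)\big\}.$$

Each $q_i(\cdot,a)$ is convex and $\rho$-Lipschitz in $y$, and concave and $\sqrt{\rho_0}D$-Lipschitz in $p$. Hence it is $\ell$-Lipschitz in $w$.

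Let $V(\sigma)$ be the value of (2) with the assignment fixed at $\sigma$. We have $\frac{\rho_0}{2N}\|r\|^2=\max_p\{\sqrt{\rho_0}\,p^\top r-\frac N2\|p\|^2\}$, so the minimax theorem on the compact convex slices gives

$$V(\sigma)=\xi^\top\sigma+\min_y\max_p\Big\{L_0(w)+\sum_iq_i(w,\sigma_i)\Big\}.\tag{7}$$

The sum of $L_0$ and any nonnegative combination of the functions $q_i(\cdot,a)$ is $N$-strongly convex in $y$ and $N$-strongly concave in $p$. It has a unique saddle point, which is obtained from one convex program and does not depend on $\xi$. Let $\sigma^*$ minimize $V$, and let $w^*=(y^*,p^*)$ be the saddle point in (7) for $\sigma^*$.

**Lemma 2** *There are vectors $g_i$ with $\|g_i\|\le\ell$ such that, for all $\theta\in\mathbb R_+^N$, the saddle point $\hat w$ of $\hat L:=L_0+\sum_i\theta_iq_i(\cdot,\sigma_i^*)$ satisfies*

$$\|\hat w-w^*\|\le\frac1N\Big\|\sum_i(\theta_i-1)g_i\Big\|.$$

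*Proof* The optimality conditions at $w^*$ provide a subgradient $g_i^y$ in $y$ and a supergradient $g_i^p$ in $p$ of each $q_i(\cdot,\sigma_i^*)$, such that $-\sum_ig_i^y$ and $-\sum_ig_i^p$ are a subgradient and a supergradient of $L_0$ at $w^*$. Put $g_i:=(g_i^y,g_i^p)$ and $v:=\sum_i(\theta_i-1)g_i$. Then $\|g_i\|\le\ell$, and the two parts of $v$ are a subgradient and a supergradient of $\hat L$ at $w^*$. Applying strong convexity and concavity, first at $w^*$ and then at $\hat w$, gives

$$\tfrac N2\|\hat w-w^*\|^2-\|v\|\,\|\hat w-w^*\|\ \le\ \hat L(\hat y,p^*)-\hat L(y^*,\hat p)\ \le\ -\tfrac N2\|\hat w-w^*\|^2.$$

The claim follows. ∎

**Definition 1** (List). The list of block $i$ at $w$ with tolerance $t$ is

$$Z_i(w,t):=\Big\{a\in Z_i:\ q_i(w,a)+\xi_i^\top a\le\min_{a'\in Z_i}\big[q_i(w,a')+\xi_i^\top a'\big]+t\Big\}.$$

Each list is computed from its own block alone.

**Lemma 3** *If $\|w-w^*\|\le r$ and $r\ge\ell/N$, then $\sigma_i^*\in Z_i(w,4\ell r)$ for every $i$.*

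*Proof* Fix $a\in Z_i$, and let $\delta:=q_i(w^*,a)-q_i(w^*,\sigma_i^*)+\xi_i^\top(a-\sigma_i^*)$. Use $y=y^*$ in (7) for the assignment $\sigma^*[i\to a]$. Writing $s=\|p-p^*\|$, we obtain

$$0\le V(\sigma^*[i\to a])-V(\sigma^*)\le\delta+\max_{s\ge0}\big\{2\ell s-\tfrac N2s^2\big\}=\delta+\frac{2\ell^2}N.$$

Replacing $w^*$ by $w$ changes $\delta$ by at most $2\ell r$, and $2\ell^2/N\le2\ell r$. ∎

### 3.2 The Decomposition Algorithm

Put

$$\bar k:=\lfloor\log_2N\rfloor,\quad r_k:=2^{-k}\ell,\quad t_k:=4\ell r_k,\quad s_k:=48n\phi Nt_k=192\kappa N2^{-k},\quad T:=\lceil2(1920\kappa)^2\rceil.$$

The algorithm explores a tree. A node has a depth $k$, a center $w$, a set $U$ of undecided blocks, and a value $\sigma_i$ for each $i\notin U$. The root has depth 0, all blocks are undecided, and its center is the saddle point of $L_0$. Each node is processed as follows.

1. *Fixing.* Compute $Z_i(w,t_k)$ for each $i\in U$. If the list has one element, set $\sigma_i$ to that element and remove $i$ from $U$.
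2. *Enumeration.* If $U=\emptyset$, $k=\bar k$, or $|U|>s_k$, evaluate $V(\sigma)$ for every completion with $\sigma_i\in Z_i(w,t_k)$ for $i\in U$. Then close the node.
3. *Candidates.* Otherwise, for every *sample* $(i_1,\dots,i_T)\in U^T$ and every *guess* $(a_1,\dots,a_T)\in Z_{i_1}\times\dots\times Z_{i_T}$, compute the saddle point of
$$L_0+\sum_{i\notin U}q_i(\cdot,\sigma_i)+\frac{|U|}T\sum_{j=1}^Tq_{i_j}(\cdot,a_j).$$
We call it a candidate of that sample.
4. *Branching.* Call a candidate *popular* if at least half of the samples have a candidate within distance $r_k/5$ of it. Scan the popular candidates in lexicographic order of sample and guess. Keep a candidate if it is farther than $2r_k/5$ from all those already kept. Each kept candidate is the center of a child, which inherits $U$ and the fixed values.

The output is the best assignment evaluated in Step 2.

**Proposition 1** *Every node has at most $2^{nT+1}$ children. For every value of $\xi$, the algorithm returns an optimal assignment of (2).*

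*Proof* The closed balls of radius $r_k/5$ around the kept candidates are disjoint. Each contains the candidates of at least $|U|^T/2$ pairs of a sample and a guess. There are at most $|U|^T2^{nT}$ such pairs, which proves the first claim.

Call a node *correct* if $\|w-w^*\|\le r_k$ and its fixed values agree with $\sigma^*$. The root is correct by Lemma 2 with $\theta=0$. Since $r_k\ge\ell/N$, Lemma 3 shows that a correct node remains correct after Step 1. It also shows that $\sigma^*$ is evaluated if the node is closed in Step 2.

Suppose a correct node reaches Step 3, so that $|U|\le s_k$. Draw a uniform sample and use the guess $a_j=\sigma^*_{i_j}$. In Lemma 2, the vector $\sum_i(\theta_i-1)g_i$ is then the deviation of $\frac{|U|}T\sum_jg_{i_j}$ from its mean. The resulting candidate $\hat w$ satisfies

$$\mathbb E\|\hat w-w^*\|^2\le\frac{|U|^2\ell^2}{N^2T}\le\frac{(192\kappa r_k)^2}T\le\frac12\Big(\frac{r_k}{10}\Big)^2.$$

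By Markov's inequality, at least half of the samples have a candidate within $r_k/10$ of $w^*$. Any such candidate is popular, so a kept candidate lies within $2r_k/5$ of it. That kept candidate is within $r_k/2=r_{k+1}$ of $w^*$, and its child is correct. As the depth is at most $\bar k$, some correct node is closed in Step 2. ∎

It remains to bound the cost of Step 2. Identify a node by its *address*, the sequence of child numbers that leads to it. The centers depend on $\xi$, but they do not depend on the costs of blocks that are still undecided. The next proof makes this precise.

**Proposition 2** *At each fixed address, the expected number of evaluations in Step 2 is at most $2e^{256\kappa}$.*

*Proof* Let $k$ be the depth. If the node exists, let $U$ be its set after Step 1 and put $P:=\prod_{i\in U}|Z_i(w,t_k)|$. Otherwise put $U:=\emptyset$ and $P:=0$.

Fix a set $S$ of blocks. Consider a modified run along the address, in which the blocks of $S$ are left undecided without computing their lists. The test in Step 2 and the whole of Steps 3 and 4 make no use of $\xi$. Therefore the existence of the modified node, and its center $w^S$, are determined by the costs outside $S$. If the true node exists and has $U=S$, then no block of $S$ was fixed at an ancestor. The two runs then coincide along the address, and $w=w^S$.

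Given the costs outside $S$, the lists $Z_i(w^S,t_k)$ for $i\in S$ are independent. By Lemma 1 applied to a single block, each has expected size at most $e^{8n\phi t_k}$. Since $2K\le4(K-1)$ for $K\ge2$,

$$\mathbb E\big[\mathbf 1_{\{U=S\}}2^{|U|}P\big]\le\big(4(e^{8n\phi t_k}-1)\big)^{|S|}.$$

Summing over $S$ and using $1+4x\le(1+x)^4$ yields

$$\mathbb E\big[2^{|U|}P\big]\le e^{32n\phi Nt_k}.\tag{8}$$

If $k=\bar k$, then $t_k\le8\ell^2/N$, and (8) is at most $e^{256\kappa}$. Suppose $k<\bar k$. The case $U=\emptyset$ costs one evaluation. The case $|U|>s_k$ has expected cost at most $2^{-s_k}e^{32n\phi Nt_k}\le1$, because $48\ln2>32$. ∎

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and let $\kappa$ be given by (6). The algorithm solves the ALR (2) exactly for every $\xi$. The expected number of convex programs it solves is at most*

$$N^{Cn(1+\kappa^2)},$$

*where $C$ is an absolute constant. The expected amount of other arithmetic obeys a bound of the same form, multiplied by $d+m+1$.*

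*Proof* Exactness is Proposition 1. The same proposition bounds the number of addresses by $2(2^{nT+1})^{\bar k}\le2N^{nT+1}$. At each address, Step 1 solves at most $N2^n$ convex programs and Step 3 solves at most $(N2^n)^T$. Step 4 needs only the pairwise distances between candidates. Step 2 is bounded by Proposition 2. The result follows from $T=O(1+\kappa^2)$ and $N\ge2$. ∎

When the penalty is exact, Theorem 1 solves the MIP itself. The following case is the usual one in stochastic programming.

**Corollary 1** *Suppose Assumptions 1 and 2 hold and $m=0$. For all $i$ and $a\in Z_i$, suppose that $B_iX_i(a)$ contains $\operatorname{dom}h$ and that*

$$Q_i(y,a):=\min\{f_i(x):x\in X_i(a),\ B_ix=y\}$$

*is $\rho$-Lipschitz on $B_iX_i(a)$. Then (1) can be solved exactly with an expected number $N^{O(n(1+\kappa^2))}$ of convex programs, where $\kappa=n\phi\rho^2/\mu$, in every dimension $d$.*

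*Proof* Take zero multipliers. For $y\in\operatorname{dom}h$, the Lipschitz property gives $\min_{y'}\{Q_i(y',a)+\rho\|y-y'\|\}=Q_i(y,a)$. Thus (1) and (2) have the same value for every assignment. ∎

**Remark 2** The bounds in [22, 25] allow worst-case costs and many integer variables per block, and they need no strong convexity. Under our stronger assumptions, both the accuracy $\epsilon$ and the exponent $d$ disappear. Guessing the optimal values on a sample is an idea from approximation schemes for dense problems [2]. Lemma 2 is a stability argument of the kind in [9], and shrinking the set of undecided blocks resembles margin-based learning [4]. The branching rule in Step 4 and Proposition 2 are what turn these ideas into an exact method with polynomial expected cost.

### 3.3 Necessity of Weak Coupling

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $k$ variables in time $O(2^{ck})$. In this subsection the deterministic data are rational, and an algorithm may read as many bits of $\xi$ as it needs. An algorithm with a bound on its expected time is stopped after a large constant multiple of that bound.

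**Proposition 3** *Under rETH, no algorithm solves the problems of Corollary 1 in expected time $\Psi(\kappa)L^{o(\kappa)}$, where $L$ is the input length and $\Psi$ is computable. This holds for linear blocks with $n=\phi=\rho=1$, and with $h$ equal to a convex quadratic plus the value function of a linear program.*

*Proof* Under rETH, $k$-Clique in a graph with $\nu$ vertices cannot be decided in time $\Psi(k)\nu^{o(k)}$, by the reduction in [10]. Take a graph with at least one edge, and label its vertices $1/\nu,2/\nu,\dots,1$. Let $E\subset[0,1]^2$ be the set of ordered pairs of adjacent labels. Define

$$W(v):=\min\Big\{\sum_{e\in E}\theta_e\|e\|^2:\ \sum_{e\in E}\theta_ee=v,\ \sum_{e\in E}\theta_e=1,\ \theta\ge0\Big\}.$$

For feasible $\theta$, the objective equals $\|v\|^2+\sum_e\theta_e\|e-v\|^2$. Hence $W(v)-\|v\|^2\ge\operatorname{dist}(v,E)^2$, and both sides vanish on $E$. Put

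$$h(y):=\frac{\|y\|^2}{4k}+\frac1{4k(k-1)}\sum_{j<j'}W(y_j,y_{j'}),\qquad y\in\mathbb R^k.$$

Then $\mu=1/(2k)$. If the graph has a $k$-clique, the minimum of $h(y)-\|y\|^2/(2k)$ is zero. Otherwise, for every $y$, some pair $(y_j,y_{j'})$ is at distance at least $1/(2\nu)$ from $E$, since rounding would produce a clique if none were. The minimum is then at least $\epsilon:=1/(16k^2\nu^2)$.

For each $j\le k$, create $M:=(50/\epsilon)^2$ blocks. Such a block has a binary variable $a$, a copy $y'\in[0,1]^k$ of $y$, and a variable $0\le u\le\min\{a,y'_j\}$. Its cost is $\xi_ia-u$, where $\xi_i$ is uniform on $[0,1]$. Corollary 1 applies with $\rho=1$ and $\kappa=2k$.

Let $\hat F_j$ be the empirical distribution function of the costs in group $j$. The average optimal cost of a block in this group is $-\int_0^{y_j}\hat F_j(s)\,ds$. Therefore $z^{\rm IP}/N$ differs from the minimum above by at most $\frac1k\sum_j\int_0^1|\hat F_j(s)-s|\,ds$. This error has mean at most $1/(2\sqrt M)=\epsilon/100$, so it is below $\epsilon/3$ with probability at least $0.97$. An optimal solution thus decides $k$-Clique, and $L$ is polynomial in $\nu$. ∎

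**Proposition 4** *Let $\bar\kappa(N)$ be computable in polynomial time, with $\bar\kappa(N)/\log^2N\to\infty$. Under rETH, no algorithm solves in expected polynomial time all pure binary ALRs (2) with $d=0$, $n=\phi=1$ and $\kappa\le\bar\kappa(N)$.*

*Proof* Consider $k$ nonzero vectors with entries in $\{0,1\}$, each having at most $D^2$ ones, where $D$ is a suitable constant. Under rETH, deciding whether some of them sum to the all-ones vector takes time $2^{\Omega(k)}$. This follows from the sparsification lemma [17] and the standard linear-size reduction to monotone one-in-three satisfiability with bounded occurrences.

Create $M$ binary variables for each vector, so that $N=kM$, with costs uniform on $[0,1]$. Let $b$ be the all-ones vector, $\lambda_0=0$ and $\rho_0=20k^2$. A solution with $r(x)\ne0$ costs at least $\rho_0/(2N)=10k/M$. If the required subset exists, its cheapest copies have expected total cost below $k/M$. With probability at least $0.9$, the optimum then has $r(x)=0$.

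Choose the least $M$ with $\bar\kappa(kM)\ge20k^2D^2$. Then $N=2^{o(k)}$, so a polynomial algorithm would contradict rETH. ∎

## 4 Exact Penalization and Branch-and-Price with a Continuous Block

We now let $d=0$ and add a continuous block that supplies a vector $u$ at cost $g(u)$:

$$z^{\rm IP}=\min\Big\{\sum_iF_i(x_i)+g(u)\ \Big|\ u+\sum_iA_ix_i=b,\ x_i\in X_i\Big\}.\tag{9}$$

**Assumption 3** The function $g$ is closed and convex, and is finite on a neighborhood of $b-\sum_iA_i\operatorname{conv}(X_i)$.

The ALR (2) with $d=0$ is the special case $g(u)=\lambda_0^\top u+\frac{\rho_0}{2N}\|u\|^2$. We show that when $g$ has small curvature, a standard algorithm suffices.

### 4.1 General case

In this subsection $\|\cdot\|$ may be any norm, and $D$ is measured in that norm. With $g^*$ denoting the conjugate of $g$, the classical Lagrangian relaxation of (9) is

$$z^{\rm LR}(\pi):=\pi^\top b-g^*(\pi)+\sum_i\min_{x_i\in X_i}\{F_i(x_i)-\pi^\top A_ix_i\}.$$

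Let $z^{\rm LD}$ be its maximum, $\bar\pi$ its maximizer of least Euclidean norm, and $G:=z^{\rm IP}-z^{\rm LD}$ the duality gap.

By Fenchel duality, $z^{\rm LD}$ is the value of the *convexified problem*. In that problem each block chooses a finitely supported distribution on $X_i$, and $F_i(x_i)$ and $A_ix_i$ are replaced by their means. For any optimal primal-dual pair, $\pi\in\partial g(u)$ and each distribution is supported on minimizers of $F_i(x_i)-\pi^\top A_ix_i$.

**Definition 2** (Branch-and-price). A node fixes some binary variables, and its bound is the Lagrangian dual with the sets $X_i$ restricted accordingly. The algorithm selects an open node with the smallest bound. If a binary variable has a fractional mean in that node's convexified solution, it branches on any such variable. Otherwise it returns the mean of that solution and stops.

A selected node has bound at most $z^{\rm IP}$, because some open node contains an optimal assignment. By convexity on the slices, the returned solution is optimal.

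Put $\bar\beta(u):=g(u)+g^*(\bar\pi)-\bar\pi^\top u\ge0$.

**Definition 3** (Flatness). Problem (9) is *$\eta$-flat* if

$$g(u+v)+g(u-v)-2g(u)\le\eta\qquad\text{whenever }\bar\beta(u)\le G\text{ and }\|v\|\le D.\tag{10}$$

**Example 1** In the following two cases, (10) holds at every $u$ and for every $\xi$.

- a) If $\nabla g$ is $(L/N)$-Lipschitz in the Euclidean norm, we may take $\eta=LD^2/N$.
- b) Let $g(u)=\sum_jg_j(u_j)$, where each $g_j:\mathbb R\to\mathbb R$ is convex and piecewise linear, with slopes that rise by at most $L(s+1)/N$ over any interval of length $s$. In the $\ell_1$ norm we may take $\eta=L(2D^2+D)/N$. With linear blocks, (9) is then a mixed integer linear program with stepwise supply curves.

**Theorem 2** *Suppose Assumptions 1 and 3 hold. Fix $\eta>0$, put $\kappa:=n\phi N\eta$, and let $\mathcal E$ be the event that (9) is $\eta$-flat.*

- *a) The number $\mathcal N$ of branch-and-price nodes satisfies $\mathbb E[\mathbf 1_{\mathcal E}\,\mathcal N]\le6e^{22\kappa}$.*
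- *b) The duality gap satisfies $\mathbb E[\mathbf 1_{\mathcal E}\,G]\le4\kappa\eta$.*
- *c) On $\mathcal E$, the coefficient $\rho=(G+\eta)/D$ is exact. That is, with $r=b-u-\sum_iA_ix_i$,*
$$\min_{u,\ x_i\in X_i}\Big\{\sum_iF_i(x_i)+g(u)+\bar\pi^\top r+\rho\|r\|\Big\}=z^{\rm IP}.$$

*Proof* We work on $\mathcal E$. A solution of the convexified problem costs at least $z^{\rm LD}+\bar\beta(u)$. So (10) applies to $u$ whenever that cost is at most $z^{\rm IP}$. For such $u$, the subgradient inequality at $u-v$ gives

$$g(u+v)\le g(u)+\pi^\top v+\eta\qquad\text{for all }\pi\in\partial g(u),\ \|v\|\le D.\tag{11}$$

Let $(x^*,u^*)$ solve (9), with assignment $\sigma^*$. Once $\sigma^*$ is fixed the problem is convex. Hence there is $\pi\in\partial g(u^*)$ such that each $x_i^*$ minimizes $F_i(x)-\pi^\top A_ix$ over $X_i(\sigma_i^*)$. Define the reduced costs

$$\delta_i(a):=\min_{x\in X_i(a)}\{F_i(x)-\pi^\top A_ix\}-\big(F_i(x_i^*)-\pi^\top A_ix_i^*\big).$$

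Let $V(\sigma)$ be the value of (9) for the assignment $\sigma$, and define $\Delta_i$ and $K_i$ as in Section 2.2. Replace $x_i^*$ by the minimizer in $\delta_i(a)$, and let $u$ absorb the change. By (11),

$$\Delta_i(a)\le\delta_i(a)+\eta.\tag{12}$$

a) We claim that every leaf of the tree contains an assignment $\sigma$ with

$$\sum_i\delta_i(\sigma_i)\le\eta.\tag{13}$$

The root contains $\sigma^*$, which satisfies (13). Now consider a node that is branched on a variable of block $k$. Let $u'$ and $\pi'$ belong to its optimal primal-dual pair. Let $x_i^0$, with assignment $\sigma_i^0$, minimize $F_i(x)-\pi^\top A_ix$ under the restrictions of the node. Put $\beta(u):=g(u)-g(u^*)-\pi^\top(u-u^*)\ge0$. The node's convexified solution costs at least $z^{\rm IP}+\sum_i\delta_i(\sigma_i^0)+\beta(u')$ and at most $z^{\rm IP}$. Therefore

$$\sum_i\delta_i(\sigma_i^0)+\beta(u')\le0.\tag{14}$$

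The branching variable is fractional. So for either child, the distribution of block $k$ has a support point $x'$, with assignment $a$, that is allowed in that child. This point minimizes $F_k(x)-\pi'^\top A_kx$ at the parent. With $v:=A_k(x_k^0-x')$, it follows that

$$\delta_k(a)-\delta_k(\sigma_k^0)\le F_k(x')-F_k(x_k^0)+\pi^\top v\le(\pi-\pi')^\top v.$$

By (11) at $u'$, we also have $0\le\beta(u'+v)\le\beta(u')+(\pi'-\pi)^\top v+\eta$. Together with (14), this shows that $\sigma^0[k\to a]$ satisfies (13), which proves the claim.

Different leaves contain disjoint sets of assignments. By (12) and (13), the number of leaves is at most

$$\sum_{\sigma\in Z}\exp\Big(1-\frac1\eta\sum_i\delta_i(\sigma_i)\Big)\le e\prod_i(1+eW_i),$$

where

$$W_i:=\sum_{a\ne\sigma_i^*}e^{-\Delta_i(a)/\eta}=\int_0^\infty\big(K_i(t)-1\big)e^{-t/\eta}\,\frac{dt}\eta.$$

Integrating (4) gives $\mathbb E\prod_{i\in S}W_i\le\omega^{|S|}$ for every $S$, where $\omega:=(1+8\phi\eta)^n-1$. Consequently,

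$$\mathbb E\prod_i(1+eW_i)\le(1+e\omega)^N\le(1+\omega)^{eN}\le e^{8e\kappa}.$$

A binary tree has fewer than twice as many nodes as leaves. Since $2e<6$ and $8e<22$, part a) follows.

b) By (12),

$$G\le z^{\rm IP}-z^{\rm LR}(\pi)=\sum_i\max_a\{-\delta_i(a)\}\le\sum_i\int_0^\eta\mathbf 1_{\{K_i(t)\ge2\}}\,dt.$$

By Lemma 1, the right side has mean at most $4n\phi N\eta^2$.

c) The objective equals $z^{\rm LD}+\Gamma(x)+\bar\beta(u)+\rho\|r\|$. Here $\Gamma(x)\ge0$ is the total amount by which the blocks exceed their minima in $z^{\rm LR}(\bar\pi)$. If $\|r\|\ge D$ or $\bar\beta(u)>G$, the objective is at least $z^{\rm IP}$.

Otherwise write $r=sv$ with $\|v\|=D$ and $0\le s<1$. The functions $g$ and $\bar\beta$ have the same second differences, so (10) gives $\bar\beta(u+v)\le\bar\beta(u)+G+\eta$. By convexity, $\bar\beta(u+r)\le\bar\beta(u)+\rho\|r\|$. The objective is therefore at least $z^{\rm LD}+\Gamma(x)+\bar\beta(u+r)$, which is the cost of the feasible solution $(x,u+r)$. The value $z^{\rm IP}$ is attained at $(x^*,u^*)$. ∎

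**Remark 3** In Example 1 the event $\mathcal E$ is certain, and $\kappa$ depends on neither $N$ nor $m$. The expected gap and the expected exact penalty coefficient are then $O(1/N)$. For comparison, the worst-case gap estimate for smooth coupling in [7] is $O(\min\{m,N\}/N)$ in our scaling. For the ALR (2) with $d=0$, the present $\kappa$ agrees with (6). Bounding a tree by the number of assignments with small reduced cost is an idea from [12].

### 4.2 Linear case with random costs

We next make no assumption on curvature. Let

$$g(u):=\min\{c^\top x_0:A_0x_0=u,\ x_0\in[0,1]^M\},$$

where $A_0$ has columns $\alpha_1,\dots,\alpha_M$. Norms are Euclidean again.

**Assumption 4** We have $D=1$ and $\|\alpha_j\|\le1$ for all $j$. The entries of $c$ are independent standard Gaussians, independent of $\xi$. For some $\gamma>0$, the ball of radius $\gamma M$ around every point of $b-\sum_iA_iX_i$ lies in $A_0[0,1]^M$.

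We call $\gamma M$ the *reserve*. It implies Assumption 3. It also implies $\sum_j|\alpha_j^\top v|\ge2\gamma M$ for unit vectors $v$, and hence $A_0A_0^\top\succeq4\gamma^2MI$. Taking traces gives $m\le1/(4\gamma^2)$. Let $\Lambda$ satisfy $\|A_0\|_2\le\Lambda\gamma\sqrt M$. The value $\Lambda=1/\gamma$ is always admissible.

**Theorem 3** *Suppose Assumptions 1 and 4 hold, and let $\epsilon\in(0,1)$. There is a constant $C$, depending only on $\Lambda$ and $\epsilon$, with the following property. If $M\ge C\gamma^{-3}$, then with probability at least $1-\epsilon$, branch-and-price generates at most*

$$C\exp\big(C\gamma^{-4}n\phi N/M\big)$$

*nodes, and both the duality gap and the least exact coefficient for the Euclidean norm penalty are at most $C\gamma^{-5}/M$.*

*Proof* Let $\phi_0$ be the standard Gaussian density at $4\Lambda^2+1$. Put

$$R:=\frac{4096}{\gamma^3\epsilon^2},\qquad t:=\frac R{\phi_0M},\qquad\eta:=\frac{128t}\gamma.$$

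For large enough $C$ we have $2t\le1$, $m\le\gamma M/4$ and $1/M\le\epsilon/4$. We show that, with probability at least $1-3\epsilon/4$, the problem is $\eta$-flat and $G\le32t/\gamma^2$. The result then follows from Theorem 2, applied conditionally on $c$, and Markov's inequality.

*Reduced costs.* Put $\bar c_j:=c_j-\bar\pi^\top\alpha_j$, $s_j:=\operatorname{sign}\bar c_j$ and $I_0:=\{j:s_j=0\}$. Almost surely $|I_0|\le m$, since otherwise $c$ satisfies one of finitely many nontrivial linear equations. For $x_0\in[0,1]^M$, let $\omega_j(x_0)$ be $x_{0j}$ if $s_j\ge0$ and $1-x_{0j}$ otherwise. Then

$$\bar\beta(u)=\min\Big\{\sum_j|\bar c_j|\,\omega_j(x_0):A_0x_0=u,\ x_0\in[0,1]^M\Big\}.\tag{15}$$

Let $\bar u$ be the supply in an optimal solution of the convexified problem, so that $\bar\beta(\bar u)=0$. By convexity, the ball of radius $\gamma M$ around $\bar u$ lies in $A_0[0,1]^M$. Hence, for all unit vectors $v$,

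$$\sum_{j\notin I_0}(s_j\alpha_j^\top v)_+\ge\gamma M-m.$$

Also $\bar\pi\in\partial g(\bar u)$, and $g$ varies by at most $\|c\|_1$ on its domain. Thus $\gamma M\|\bar\pi\|\le\|c\|_1$. By Chebyshev's inequality, $\|\bar\pi\|\le2/\gamma$ with probability at least $1-1/M$. On this event, the columns with $|\bar\pi^\top\alpha_j|>4\Lambda^2$ contribute to the sum above at most

$$\frac1{4\Lambda^2}\sum_j|\bar\pi^\top\alpha_j|\,|\alpha_j^\top v|\le\frac{\|A_0\|_2^2\,\|\bar\pi\|}{4\Lambda^2}\le\frac{\gamma M}2.$$

With $I:=\{j\notin I_0:|\bar\pi^\top\alpha_j|\le4\Lambda^2\}$, we obtain

$$\sum_{j\in I}(s_j\alpha_j^\top v)_+\ge\gamma M/4\qquad\text{for all unit }v.\tag{16}$$

*Conditioning.* We have $-g^*(\pi)=\sum_j\min\{0,c_j-\pi^\top\alpha_j\}$. For a fixed sign pattern $s$, modify $z^{\rm LR}$ by replacing the $j$th term with $0$ if $s_j=1$, and with $-\pi^\top\alpha_j$ if $s_j=-1$. The modified function depends only on $\xi$ and $c_{I_0}$. Near any point with sign pattern $s$, it differs from $z^{\rm LR}$ by a constant.

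Being the least-norm maximizer of a concave function is a local property. So the pattern at $\bar\pi$ is $s$ exactly when the modified function has a least-norm maximizer at which the pattern is $s$. In that case the two maximizers coincide. It follows that $s$, $\xi$ and $c_{I_0}$ determine $\bar\pi$. Given these quantities, the other $c_j$ are independent Gaussians, each conditioned to lie on its side of $\bar\pi^\top\alpha_j$.

*Cheap columns.* Under this conditioning, the events $t\le|\bar c_j|\le2t$ for $j\in I$ are independent, and each has probability at least $\phi_0t=R/M$. Thin them with auxiliary coins so that each has probability exactly $R/M$, and let $J$ be the resulting set of indices. By Chebyshev's inequality, $|J|\le2R$ except with probability $1/R\le\epsilon/4$. By (3), (16) and Markov's inequality, except with probability $\epsilon/4$,

$$\sum_{j\in J}(s_j\alpha_j^\top v)_+\ge\frac{\gamma R}4-\frac{8\sqrt R}\epsilon\ge\frac{\gamma R}8\qquad\text{for all unit }v.\tag{17}$$

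*Repair.* Suppose $\bar\beta(u)\le32t/\gamma^2$, and let $x_0$ attain (15). Then $\sum_{j\in J}\omega_j(x_0)\le32/\gamma^2\le\gamma R/16$. By (17), the set $\sum_{j\in J}[0,1-\omega_j(x_0)]\,s_j\alpha_j$ has support function at least $\gamma R/16$ in every unit direction. It therefore contains the ball of that radius around the origin.

By scaling, any $v$ in this ball can be added to $u$ by increasing each $\omega_j$, $j\in J$, by at most $16\|v\|/(\gamma R)$. Since $|J|\le2R$ and $|\bar c_j|\le2t$ on $J$,

$$\bar\beta(u+v)\le\bar\beta(u)+64t\|v\|/\gamma\qquad\text{for }\|v\|\le\gamma R/16.\tag{18}$$

Apply the Shapley–Folkman–Starr theorem to the images under $A_i$ of the sets of block minimizers at $\bar\pi$. It gives minimizers $x_i$ with $b-\sum_iA_ix_i=\bar u+v$ and $\|v\|\le\sqrt m\le1/(2\gamma)$. By (18), $G\le\bar\beta(\bar u+v)\le32t/\gamma^2$. Hence (18) applies to every $u$ with $\bar\beta(u)\le G$. Adding it for $v$ and $-v$, with $\|v\|\le1$, gives (10). ∎

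**Remark 4** For fixed $\gamma$, $n$, $\phi$ and $\epsilon$, and for $M$ proportional to $N$, the tree size in Theorem 3 is bounded independently of $N$. If, in addition, $\Lambda$ is bounded and $\gamma$ has its largest possible order $m^{-1/2}$, the bound is $2^{O(m^2)}$. The bounds in [8, 12] concern pure binary programs with random matrices, and are powers of $N$ whose exponents grow with $m$. Our conditioning and repair steps follow the approach of Dyer and Frieze [14]. The continuous columns allow the residual to be removed exactly, using a number of columns that does not grow with $N$.

## 5 Conclusions and final remarks

For weakly coupled MIPs with random costs and a fixed number of binary variables per block, the decomposition question of [15] has a positive answer. The ALR can be solved exactly with polynomially many convex subproblems in expectation, regardless of the number of linking variables and constraints. When a continuous block with small curvature balances the linking constraints, classical Lagrangian bounds and a tree of bounded expected size suffice. In that case the exact penalty coefficient tends to zero as the system grows.

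Several restrictions remain. The bounds are not polynomial in $\phi$, and Section 3.3 shows that, under rETH, they cannot be. The constants in Theorem 1 are too large for computation, and for fixed $n$ the best exponent is only located between orders $\kappa$ and $\kappa^2$. Theorem 1 also requires multipliers and penalty coefficients that are chosen independently of the random costs. It therefore does not cover an outer loop that optimizes the multipliers. Finally, the quadratic penalty $\rho_0/N$ need not be exact for the linking constraints of (1). Our exactness results for such constraints rely on the continuous block of Section 4.
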